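\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[theorem]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\cost}{\mathrm{cost}}

\title{Tight Bounds for Privately Learning Many Large-Margin Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguy\~{\^e}n, Ullman, and Zakynthinou showed that a halfspace with margin $\gamma$ can be learned to error $\alpha$ with $(\eps,\delta)$-differential privacy from $\tilde O(1/\alpha\eps\gamma^2)$ examples, in any dimension. If each example has $k$ labels, each given by its own large-margin halfspace, composing their algorithm multiplies this bound by $\sqrt k$. We determine how far this can be improved. For $k$ up to $\exp(\gamma^{-\Omega(1)})$, the sample complexity is
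\[
\tilde\Theta\left(\frac{1}{\alpha\eps}\cdot\min\left\{\frac{k^{1/2}}{\gamma^{2}},\ \frac{k^{1/3}}{\gamma^{7/3}}\right\}\right).
\]
The lower bound is unconditional and applies to improper learners. The matching algorithm achieves a $k^{1/3}$ dependence for every finite concept class.
\end{abstract}

\section{Introduction}
A data set is seldom collected to train only one classifier. A hospital may want predictors for thousands of diagnoses, all trained on the same patients. Statistically this costs almost nothing, since a sample that suffices for one classifier suffices for $k$ of them after a logarithmic increase in size. For privacy it matters much more, because every published classifier is another chance to expose a patient.

\emph{Differential privacy (DP)} \citep{DMNS06} accounts for this through composition, which allows $k$ classifiers to be learned at about $\sqrt k$ times the cost of one \citep{DRV10}. \citet{BNS16} asked when this factor can be avoided. They showed that it cannot be avoided in agnostic learning. In the realizable case it disappears for some classes, while thresholds on a line require a factor of at least about $k^{1/3}$.

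We consider this question for \emph{large-margin halfspaces}. An example is a point $x$ in the unit ball of $\R^d$ with labels $y_1,\dots,y_k\in\{\pm1\}$, and there are unknown unit vectors $w_j$ with $y_j\langle w_j,x\rangle\ge\gamma$. For $k=1$, \citet{NUZ20} gave private learners with sample complexity $\tilde O(1/\alpha\eps\gamma^2)$. This bound is independent of $d$, and it depends on the margin in the same way as the non-private bound. For $k$ labels it gives $\tilde O(\sqrt k/\alpha\eps\gamma^2)$. One might hope to do much better, because a single random projection to about $1/\gamma^2$ dimensions serves all the labels at once.

\subsection{Results}
Our main result is a lower bound (Theorem~\ref{th:LB}). Up to logarithmic factors, it shows that composing the algorithm of \citet{NUZ20} is optimal for $k\le1/\gamma^2$, and that for larger $k$ every $(\eps,\delta)$-DP learner needs $k^{1/3}/\alpha\eps\gamma^{7/3}$ examples. We also give an algorithm that attains this bound (Theorem~\ref{th:UB}). With many labels, therefore, composition is suboptimal, and the exponent of the margin in the optimal bound is $7/3$ rather than the non-private $2$. Table~\ref{tab} summarizes the bounds.

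\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
 & Sample Complexity & Type\\\hline
Without privacy & $1/\alpha\gamma^2$ & upper bound\\\hline
\citet{NUZ20}, composed & $k^{1/2}/\alpha\eps\gamma^2$ & upper bound\\\hline
Theorem~\ref{th:UB} & $\min\{k^{1/2}\gamma^{-2},\,k^{1/3}\gamma^{-7/3}\}/\alpha\eps$ & upper bound, proper\\\hline
Theorem~\ref{th:LB} & $\min\{k^{1/2}\gamma^{-2},\,k^{1/3}\gamma^{-7/3}\}/\alpha\eps$ & lower bound, improper\\\hline
\end{tabular}
\caption{Learning $k$ halfspaces with margin $\gamma$ from one sample. Logarithmic factors are omitted.}
\label{tab}
\end{table}

The lower bound interleaves two kinds of fingerprinting code. We take about $1/\gamma^2$ disjoint copies of the threshold code of \citet{BS98}. We also give each example up to $1/\gamma^2$ randomly biased bits, as in the code of \citet{Tardos08}, and use them to perturb the order of the line in different ways, at $O(\log\log k)$ scales. Up to logarithmic factors, the two ingredients contribute \emph{additively} to $1/\gamma^2$ but \emph{multiplicatively} to the sample complexity.

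The algorithm maintains a private approximation of the unlabeled data. It uses this approximation to score hypotheses so that, for each label, few examples affect the score. Some examples may still affect too many labels, and their identity is itself sensitive. We remove them by occasional random \emph{audits}. The algorithm works for any finite class $\Cc$ on a finite domain $\X$, where it makes
\[
\tilde O\Big(\tfrac1\eps\log|\Cc|\cdot\big(k^{1/3}\log^{1/6}|\X|+\log^{1/2}|\X|\big)\Big)
\]
training mistakes per label (Theorem~\ref{th:finite}). In particular, the $k^{1/3}$ lower bound of \citet{BNS16} for thresholds is tight up to polylogarithmic factors, including factors of $\log|\X|$.

Our results have two limitations. The algorithm takes time exponential in $\tilde O(1/\gamma^2)$, and the lower bound assumes $k\le2^{\gamma^{-c}}$ for a constant $c>0$.

\subsection{Related Work}
Private learning of one large-margin halfspace was studied further by \citet{BCS20}, who used boosting, by \citet{GKMN21}, who required adversarial robustness, and by \citet{BMS22} and \citet{WZW25}, who allowed non-separable data. We know of no earlier bounds for many labels that are specific to the large-margin setting.

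The closest work is that of \citet{BNS16}. Their threshold lower bound uses the Boneh--Shaw code, and our Lemma~\ref{lem:empty} is the symmetry argument behind that code. Their generic learners have a $\sqrt k$ dependence, and one of them begins, as ours does, by sanitizing the unlabeled data. That thresholds can be realized with inverse logarithmic margin is also known \citep{FSSS03}.

Fingerprinting codes were introduced to differential privacy by \citet{BUV14}. Our tracing step follows the correlation arguments of \citet{DSSUV15} and \citet{SU17}, with a prior that is uniform in the log-odds as in \citet{PTU24}. What is new is the multi-scale construction and its realization with a large margin.

Our algorithm takes its projection and net from \citet{NUZ20}. Its approximation of the unlabeled data is a form of private multiplicative weights \citep{HR10,HLM12} with relative error, a guarantee studied by \citet{PREM25}. Charging an example only for the outputs that involve it, and retiring it when its budget is spent, is an idea found in \citet{GLMRT10}, \citet{KMS21}, \citet{FZ21}, and \citet{CL23}. In our setting the appropriate charge depends on the other examples, which is why we need audits.

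\section{Preliminaries}
\subsection{Learning Many Halfspaces}
Let $\mathcal B^d$ be the Euclidean unit ball in $\R^d$. A distribution $D$ on $\mathcal B^d\times\{\pm1\}^k$ has \emph{margin $\gamma$} if there are $w_1,\dots,w_k\in\mathcal B^d$ such that, almost surely, $y_j\langle w_j,x\rangle\ge\gamma$ for all $j$.

\begin{definition}[$(\alpha,\beta,\gamma,k)$-learner]
An algorithm is an \emph{$(\alpha,\beta,\gamma,k)$-learner} with sample complexity $n$ if, given $n$ independent examples from any $D$ with margin $\gamma$, it outputs $h_1,\dots,h_k:\mathcal B^d\to\{\pm1\}$ such that, with probability at least $1-\beta$,
\[
\Pr_{(x,y)\sim D}[h_j(x)\ne y_j]\le\alpha\qquad\text{for every }j\in[k].
\]
It is \emph{proper} if every $h_j$ has the form $\mathrm{sign}\langle\hat w_j,\cdot\rangle$.
\end{definition}

We use two concentration bounds.

\begin{lemma}[\citealp{Ach03}]\label{lem:JL}
If $A\in\{\pm1/\sqrt m\}^{m\times d}$ is uniformly random, then for every $u\in\R^d$ and $\xi\in(0,1)$, we have $\big|\|Au\|^2-\|u\|^2\big|\le\xi\|u\|^2$ except with probability $2e^{-\Omega(\xi^2m)}$.
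\end{lemma}

\begin{lemma}[\citealp{Hoe63}]\label{lem:Hoe}
Draw $m$ values without replacement from a list of numbers in $[0,1]$. Their average exceeds the average of the list by $t$ or more with probability at most $e^{-2mt^2}$. The same bound holds for the lower tail.
\end{lemma}

\subsection{Differential Privacy}
Two data sets of size $n$ are \emph{neighbors} if one is obtained from the other by replacing one example, together with all its labels. We assume $0<\eps\le1$ throughout.

\begin{definition}[\citealp{DMNS06}]
An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\mathcal A(S)\in O]\le e^\eps\Pr[\mathcal A(S')\in O]+\delta$ for all neighbors $S,S'$ and all events $O$.
\end{definition}

\citet{NUZ20} give a proper $(\eps,\delta)$-DP $(\alpha,\beta,\gamma,1)$-learner with sample complexity $\frac{1}{\alpha\eps\gamma^2}\polylog(\frac1\alpha,\frac1\beta,\frac1\delta,\frac1\eps,\frac1\gamma)$. Run it on each label with privacy parameters $\Theta(\eps/\sqrt{k\log(2/\delta)})$ and $\delta/2k$, and with failure probability $\beta/k$. Advanced composition \citep{DRV10} gives the following baseline.

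\begin{lemma}\label{lem:base}
There is a proper $(\eps,\delta)$-DP $(\alpha,\beta,\gamma,k)$-learner with sample complexity $\frac{\sqrt k}{\alpha\eps\gamma^2}\cdot\polylog(k,\frac1\alpha,\frac1\beta,\frac1\delta,\frac1\eps,\frac1\gamma)$.
\end{lemma}

\section{A Private Algorithm for Many Labels}\label{sec:alg}
Algorithm~\ref{alg:A} reduces the problem to a finite class on a finite domain. The concepts output $0$ near their boundary. This always counts as a mistake, and it lets us return halfspaces despite the rounding.

\begin{algorithm}[H]
\caption{$\mathcal A(S)$, where $S=((x_i,y_i))_{i\in[n]}$}\label{alg:A}
\begin{algorithmic}[1]
\State Draw $A\in\{\pm1/\sqrt m\}^{m\times d}$ uniformly, where $m=\Theta(\gamma^{-2}\log(nk/\beta))$.
\State Let $\X$ be a $\frac\gamma{20}$-net of the ball of radius $2$ in $\R^m$, contained in that ball, with $|\X|\le(81/\gamma)^m$.
\State Let $z_i$ be a point of $\X$ nearest to $Ax_i$.
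\State For $v,z\in\X$, let $c_v(z)=\mathrm{sign}\langle v,z\rangle$ if $|\langle v,z\rangle|\ge\gamma/4$, and $c_v(z)=0$ otherwise.
\State Run $\mathcal F$ on $((z_i,y_i))_{i\in[n]}$ with $\Cc=\{c_v:v\in\X\}$ and failure probability $\beta/3$, obtaining $c_{v_1},\dots,c_{v_k}$.
\State \Return the halfspaces with normal vectors $A^\top v_1,\dots,A^\top v_k$.
\end{algorithmic}
\end{algorithm}

We describe $\mathcal F$ for an arbitrary finite class $\Cc$ of functions on a finite set $\X$, with $n,|\X|,|\Cc|\ge2$. Write $c\triangle c'=\{x:c(x)\ne c'(x)\}$, and let $\mathcal U$ be the family of these sets. The parameters are
\begin{gather*}
J=\lfloor\log_2n\rfloor+1,\quad T=\lceil4\log_2(n|\X|)\rceil,\quad\kappa=\frac1{JT},\quad\lambda=\min\{1,(\kappa k)^{-1/3}\},\quad\pi=\kappa\lambda^2,\\
a=1+\frac2\eps\ln\frac{3e^2}{\delta},\quad\eta=\frac{\sqrt\kappa}{6a},\quad\beta'=\frac{\beta}{nT+3k+1},\quad\Gamma=\frac2\eta\ln\frac{3J|\Cc|^2}{\beta'}.
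\end{gather*}
Note that $\Gamma>8$. At any time, each example is either \emph{discarded} or \emph{active} in one of $J$ layers. Let $n_\ell(U)$ be the number of examples currently in layer $\ell$ whose point lies in $U$. Layer $\ell$ keeps a measure $\mu_\ell$ on $\X$ that is meant to approximate $n_\ell$.

\begin{algorithm}[H]
\caption{$\mathcal F(S)$, where $S=((x_i,y_i))_{i\in[n]}$ and $x_i\in\X$}\label{alg:F}
\begin{algorithmic}[1]
\State Put every example in layer $1$. Set $\mu_\ell(x)\gets1/|\X|$ for all $\ell\in[J]$ and $x\in\X$.
\For{$j=1$ to $k$}
\Loop
\State \emph{Repair step.} Draw an option with probability proportional to $e^{\eta\cdot\mathrm{score}}$. The options, for $\ell\in[J]$ and $U\in\mathcal U$, and their scores are
\[
\mathsf{stop}:\ \Gamma,\qquad(\mathsf{up},\ell,U):\ n_\ell(U)-4\mu_\ell(U),\qquad(\mathsf{down},\ell,U):\ \tfrac14\mu_\ell(U)-n_\ell(U).
\]
\State If the option is $\mathsf{stop}$, leave the loop.
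\State For each $x\in U$, update $\mu_\ell(x)$ to $2\mu_\ell(x)$ ($\mathsf{up}$) or to $\max\{\mu_\ell(x)/2,1/|\X|\}$ ($\mathsf{down}$).
\State Give a \emph{mark} to each example of layer $\ell$ with $x_i\in U$. On its $T$th mark in this layer, an example moves to layer $\ell+1$, or is discarded if $\ell=J$.
\State If $nT$ updates have been made in total, halt with a fixed output.
\EndLoop
\State \emph{Label step.} Let $\mu=\sum_\ell\mu_\ell$, let $M(c)$ count the active examples with $c(x_i)\ne y_{ij}$, and let
\[
\cost(h,c)=\tfrac18\mu(h\triangle c)+M(c),\qquad Z(h)=\sum_{c\in\Cc}e^{-\eta\,\cost(h,c)}.
\]
\State Draw $h_j\in\Cc$ with probability proportional to $Z(h_j)^\lambda$.
\State With probability $\pi$, \emph{audit}: draw $c\in\Cc$ with probability $e^{-\eta\,\cost(h_j,c)}/Z(h_j)$, and discard every active example with $c(x_i)\ne y_{ij}$.
\EndFor
\State \Return $h_1,\dots,h_k$.
\end{algorithmic}
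\end{algorithm}

Options and concepts are drawn by the exponential mechanism \citep{MT07}. An example influences $\ln Z(h)$ in proportion to the probability that an audit of $h$ would discard it. It is therefore unlikely to accumulate much influence before being discarded.

\begin{theorem}[Training error for finite classes]\label{th:finite}
Suppose that for each $j$ some $c_j^*\in\Cc$ satisfies $c_j^*(x_i)=y_{ij}$ for all $i$. With probability at least $1-\beta$, every $h_j$ returned by $\mathcal F$ errs on at most
\[
\frac{\log|\Cc|}{\eps}\Big(k^{1/3}\log^{1/6}|\X|+\log^{1/2}|\X|\Big)\cdot\polylog\Big(n,k,\log|\X|,\frac1\beta,\frac1\delta\Big)
\]
of the $n$ examples.
\end{theorem}

\begin{proof}
Call a repair step \emph{good} if the chosen score is within $\Gamma/2$ of the largest score. There are at most $3J|\Cc|^2$ options, so a step is good except with probability $3J|\Cc|^2e^{-\eta\Gamma/2}=\beta'$. A good update has score at least $\Gamma/2$. After a good $\mathsf{stop}$, all scores are at most $3\Gamma/2$. Writing $n_{\rm act}=\sum_\ell n_\ell$ and summing over layers, we then have
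\begin{equation}\label{eq:rel}
\mu(U)\le4n_{\rm act}(U)+6J\Gamma,\qquad n_{\rm act}(U)\le4\mu(U)+2J\Gamma\qquad\text{for all }U\in\mathcal U.
\end{equation}

\begin{claim}\label{cl:repair}
As long as all repair steps are good, fewer than $nT$ updates are made, and no example is discarded because of its marks.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:repair}]
A good $\mathsf{up}$ update has $\mu_\ell(U)\le n/4$, so $1/|\X|\le\mu_\ell(x)\le n$ at all times. Hence the potential
\[
\Psi_\ell=\mu_\ell(\X)-1+\sum_{i\text{ in layer }\ell}\log_2\frac{n}{\mu_\ell(x_i)}
\]
is nonnegative. It starts at $0$, before any example is placed in the layer. An entering example raises it by at most $T/4$, and a departing example does not raise it.

A good $\mathsf{up}$ update has $\mu_\ell(U)\le n_\ell(U)/4-\Gamma/8$ and changes $\Psi_\ell$ by $\mu_\ell(U)-n_\ell(U)$. A good $\mathsf{down}$ update has $\mu_\ell(U)\ge4n_\ell(U)+2\Gamma$ and changes $\Psi_\ell$ by at most $-\mu_\ell(U)/2+1+n_\ell(U)$. In both cases $\Psi_\ell$ falls by at least $n_\ell(U)/2+\Gamma/8$, and $n_\ell(U)$ marks are given.

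Let $e_\ell$ be the number of examples that have entered layer $\ell$. That layer has given at most $e_\ell T/2$ marks and made at most $2e_\ell T/\Gamma$ updates. So at most $e_\ell/2$ examples have left it because of marks. At most $n/2^J<1$ examples leave layer $J$ in this way, and the total number of updates is at most $4nT/\Gamma<nT$.
\end{proof}

\begin{claim}\label{cl:label}
Suppose that \eqref{eq:rel} holds at the $j$th label step. Except with probability $2\beta'$, $M(h_j)\le66J\Gamma/\lambda$ and the step discards at most $3J\Gamma$ examples.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:label}]
Write $c^*=c_j^*$, so that $M(c)=n_{\rm act}(c\triangle c^*)$. By the triangle inequality and \eqref{eq:rel},
\begin{equation}\label{eq:cost}
\cost(h,c)\ge\tfrac18\mu(h\triangle c^*)-\tfrac18\mu(c\triangle c^*)+M(c)\ge\cost(h,c^*)+\tfrac12M(c)-J\Gamma.
\end{equation}
So, whatever $h_j$ is, an audit draws some $c$ with $M(c)>3J\Gamma$ with probability at most $|\Cc|e^{-\eta\Gamma/2}\le\beta'$.

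If $\frac18\mu(h\triangle c^*)>J\Gamma+\Gamma/\lambda$, then \eqref{eq:cost} gives $Z(h)^\lambda\le|\Cc|e^{-\eta\Gamma}$. Since $Z(c^*)\ge1$, such an $h$ is drawn with total probability at most $|\Cc|^2e^{-\eta\Gamma}\le\beta'$. For any other $h$, \eqref{eq:rel} gives $M(h)\le32(J\Gamma+\Gamma/\lambda)+2J\Gamma\le66J\Gamma/\lambda$.
\end{proof}

By a Chernoff bound, there are at most $2\pi k+\ln(1/\beta')$ audits except with probability $\beta'$. Also $\pi k\le1/\lambda$. There are at most $nT+k$ repair steps and $k$ label steps, so all the above events hold with probability at least $1-\beta$. Counting every discarded example as a mistake, each $h_j$ then makes at most
\[
\frac{66J\Gamma}{\lambda}+3J\Gamma\Big(\frac2\lambda+\ln\frac1{\beta'}\Big)
\]
mistakes. Substituting $1/\lambda\le1+(\kappa k)^{1/3}$, $\Gamma=12a\kappa^{-1/2}\ln(3J|\Cc|^2/\beta')$, and $1/\kappa=O(\log n\cdot\log(n|\X|))$ gives the theorem.
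\end{proof}

\begin{theorem}[Sample complexity]\label{th:UB}
There is a proper $(\eps,\delta)$-DP $(\alpha,\beta,\gamma,k)$-learner with sample complexity
\[
n=\frac1{\alpha\eps}\min\Big\{\frac{k^{1/2}}{\gamma^2},\frac{k^{1/3}}{\gamma^{7/3}}\Big\}\cdot\polylog\Big(k,\frac1\alpha,\frac1\beta,\frac1\delta,\frac1\eps,\frac1\gamma\Big).
\]
\end{theorem}

\begin{proof}
For $k\le1/\gamma^2$, use Lemma~\ref{lem:base}. Otherwise use $\mathcal A$, which is private by Theorem~\ref{th:priv} below. Apply Lemma~\ref{lem:JL} with $\xi=\gamma/2$ to all the vectors $x_i$, $w_j$, and $x_i\pm w_j$. By polarization, with probability at least $1-\beta/3$,
\[
\|Ax_i\|\le2,\qquad\|Aw_j\|\le2,\qquad y_{ij}\langle Aw_j,Ax_i\rangle\ge\gamma/2\qquad\text{for all }i,j.
\]
If $v\in\X$ is nearest to $Aw_j$, then $y_{ij}\langle v,z_i\rangle\ge\gamma/2-\gamma/5>\gamma/4$. So $c_v$ is consistent with label $j$, and Theorem~\ref{th:finite} applies. Both $\log|\X|$ and $\log|\Cc|$ are at most $m\log(81/\gamma)$. With probability at least $1-\beta/3$, each $c_{v_j}$ therefore makes $\tilde O((k^{1/3}\gamma^{-7/3}+\gamma^{-3})/\eps)$ mistakes. Since $k>1/\gamma^2$, this is at most $\alpha n/2$ for the stated $n$.

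Whenever $c_{v_j}(z_i)=y_{ij}$, we have $y_{ij}\langle A^\top v_j,x_i\rangle\ge\gamma/4-\gamma/10>0$. Each returned halfspace thus has training error at most $\alpha/2$. Finally, $A$ is independent of the sample. By a Chernoff bound, the probability that some $A^\top v$ with $v\in\X$ has true error above $\alpha$ and training error at most $\alpha/2$ on some label is at most $k|\X|e^{-\alpha n/8}\le\beta/3$.
\end{proof}

\begin{theorem}[Privacy guarantee]\label{th:priv}
Algorithms $\mathcal F$ and $\mathcal A$ are $(\eps,\delta)$-DP on all inputs, realizable or not.
\end{theorem}

\begin{proof}
For a fixed matrix, $\mathcal A$ transforms each example separately and post-processes the output of $\mathcal F$. It is therefore enough to consider $\mathcal F$. We use the following estimate.

\begin{claim}\label{cl:tilt}
Let $P_0,Q_0$ be distributions on a finite set with $P_0\propto Q_0e^g$ and $|g|\le\eta$. Then $(P_0/Q_0)^a\ge1/e$ pointwise, and $\E_{Q_0}(P_0/Q_0)^a\le1+a^2\E_{Q_0}g^2$.
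\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:tilt}]
We have $e^{-2\eta}\le P_0/Q_0=e^g/\E_{Q_0}e^g\le e^{g-\E_{Q_0}g}$, where the last step is Jensen's inequality. Now use $2a\eta\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$.
\end{proof}

Fix $S$ and $i$. The \emph{transcript} of a run lists the options drawn, the hypotheses $h_j$, the audit coins, and the concepts drawn in audits. Compare the run on $S$ with the run in which example $i$ is discarded from the start. Let $P$ and $Q$ be the laws of the two transcripts, in either order.

A prefix of the transcript determines the measures $\mu_\ell$ and the type of the next step. Together with an example's own data, it determines that example's layer and marks. Thus, given a prefix, all examples other than $i$ have the same status in both runs.

Define the \emph{charge} of a step by what would happen to example $i$ in the run on $S$. The charge is $\kappa$ if the example gets a mark, $1$ if an audit discards it, and $0$ otherwise. This is a function of the transcript, and the total charge is at most $\kappa JT+1=2$. We show that after every prefix, the conditional laws $P_0,Q_0$ of the next step satisfy
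\begin{equation}\label{eq:step}
\E_{Q_0}\big[(P_0/Q_0)^a\,e^{-\mathrm{charge}}\big]\le1.
\end{equation}
If example $i$ has already been discarded, then $P_0=Q_0$ and this is clear. Assume that it is active.

\emph{Repair steps.} Here $P_0\propto Q_0e^g$, where $|g|=\eta$ on the options that mark example $i$ and $g=0$ on the others. Let $q$ be the $Q_0$-probability of a mark. By Claim~\ref{cl:tilt}, the left side of \eqref{eq:step} is at most
\[
1+a^2\eta^2q-\frac{(1-e^{-\kappa})q}{e}\le1+\frac{\kappa q}{36}-\frac{\kappa q}{2e}\le1.
\]

\emph{Label steps.} Let $p(h)$ be the probability, in the run with law $Q$, that an audit of $h$ draws a concept with $c(x_i)\ne y_{ij}$. Let $q=\E_{Q_0}p(h)$. The functions $Z$ in the two runs satisfy
\[
v(h):=\ln\frac{Z_P(h)}{Z_Q(h)}=\ln\big(1+(e^{\pm\eta}-1)p(h)\big),
\]
where the sign depends only on which run contains example $i$. Hence $v$ has that sign, $|v|\le\eta$, and $|v|\le2\eta p$. In particular, $\E_{Q_0}v^2\le2\eta^2q$.

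The audit coin has the same law in both runs. Conditioned on no audit, the outcome is $h$, and Claim~\ref{cl:tilt} applies with $g=\lambda v$. Conditioned on an audit, the outcome is $(h,c)$, and it applies with
\[
g=\pm\eta\,\one\{c(x_i)\ne y_{ij}\}-(1-\lambda)v(h).
\]
These two terms have opposite signs, so $|g|\le\eta$ and $\E_{Q_0}g^2\le3\eta^2q$. The charge is $1$ with $Q_0$-probability $\pi q$. The left side of \eqref{eq:step} is therefore at most
\[
1+a^2\eta^2(2\lambda^2+3\pi)q-\frac{1-1/e}{e}\,\pi q\le1+\Big(\frac1{18}+\frac1{12}-\frac15\Big)\pi q\le1.
\]

Applying \eqref{eq:step} to the steps in turn gives $\E_Q[(P/Q)^ae^{-\text{total charge}}]\le1$. Hence $\E_P(P/Q)^{a-1}\le e^2$. By Markov's inequality, $P/Q>e^{\eps/2}$ has $P$-probability at most $e^{2-(a-1)\eps/2}=\delta/3$. So $P(O)\le e^{\eps/2}Q(O)+\delta/3$ for every event $O$.

If $S$ and $S'$ differ in example $i$, discarding that example gives the same run for both. Applying the last inequality twice, with $(1+e^{\eps/2})\delta/3\le\delta$, proves the theorem.
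\end{proof}

\section{A Sample Complexity Lower Bound for Many Labels}\label{sec:lb}
We now show that Theorem~\ref{th:UB} is optimal up to logarithmic factors, even among learners that output arbitrary functions and have unlimited time.

\begin{theorem}\label{th:LB}
There are constants $c,k_0>0$ for which the following holds. Let $k_0\le k\le2^{\gamma^{-c}}$, $\alpha\le\frac1{10}$, $\delta\le\eps/\sqrt k$, and $d\ge k/\gamma^2$. Every $(\eps,\delta)$-DP $(\alpha,\frac1{10},\gamma,k)$-learner in $\R^d$ has sample complexity
\[
n\ge\frac1{\alpha\eps}\min\Big\{\frac{k^{1/2}}{\gamma^2},\frac{k^{1/3}}{\gamma^{7/3}}\Big\}\Big/\polylog\Big(k,\frac1\alpha,\frac1\eps,\frac1\gamma\Big).
\]
\end{theorem}

\begin{proof}
We construct a random learning problem from integers $G\ge R\ge1$ and $N=2^s$, $s\ge0$. Up to logarithmic factors, it has $RN^3$ labels and margin $1/\sqrt G$, and it requires $GN\sqrt R/\alpha\eps$ examples.

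\paragraph{Scales.} Let $a_1=0$ and $a_{\ell+1}=\min\{s,\lfloor4a_\ell/3\rfloor+1\}$. Let $L$ be the first index with $a_L=s$. Then $L\le3+\log_{4/3}(s+1)$, so $2^L\le(s+2)^{O(1)}$. Put $N_0=1$ and, for $\ell\in[L]$,
\[
N_\ell=2^{a_\ell}N,\qquad B_\ell=\frac{N_\ell}{N_{\ell-1}},\qquad\sigma_\ell=\frac{2^{a_\ell/2}}{16N}.
\]
Thus $N_1=N$ and $N_L=N^2$. Also let $\zeta=1/(2^{L+5}LN^2)$ and $\Lambda=\ln(n/\zeta)$.

\paragraph{Points.} A point consists of a \emph{group} $\theta\in[G]$, digits $t_\ell\in\{0,\dots,B_\ell-1\}$, and bits $b_{r,\ell}\in\{0,1\}$, for $r\in[R]$ and $\ell\in[L]$. Its \emph{position in order $r$} is the string
\[
\mathrm{pos}_r=(t_1,b_{r,1},t_2,b_{r,2},\dots,t_L,b_{r,L}).
\]
Let $\Pos$ be the set of all such strings, ordered lexicographically. There is also one dummy point $\star$.

For each pair $(r,\theta)$ we consider a separate copy of the following tree. The root is $\Pos$. The \emph{nodes} at level $\ell$ are the $2^\ell N_\ell$ prefixes $(t_1,b_1,\dots,t_\ell,b_\ell)$, viewed as intervals of $\Pos$. A node at level $\ell-1$ has $2B_\ell$ children. Two nodes that differ only in their last bit form a \emph{fork}. A point \emph{lies in} a node or fork of tree $(r,\theta)$ if its group is $\theta$ and its position in order $r$ has the corresponding prefix.

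Each fork $f$ receives an independent parameter $\psi_f$, uniform in $[-\Lambda,\Lambda]$, and we set $p_f=1/(1+e^{-\psi_f})$. Given $\psi$, a random point is $\star$ with probability $1-10\alpha$. Otherwise its group and digits are uniform. Its bits are then drawn level by level, independently for different $r$, with $b_{r,\ell}\sim\mathrm{Bernoulli}(p_f)$ for the level-$\ell$ fork $f$ of tree $(r,\theta)$ in which the point lies. A random non-dummy point lies in any given level-$\ell$ fork with probability at most $1/(GN_\ell)$.

\paragraph{Labels.} A \emph{cut} is an initial segment of $\Pos$. For a node $e$, let $e^-$ be the cut consisting of all strings before $e$, and let $e^+=e^-\cup e$. Let $K_\ell=\lceil2\ln(4/\zeta)/\sigma_\ell^2\rceil$. Form a list with $K_\ell$ copies of $e^+$ for each $\ell\in[L]$ and each level-$\ell$ node $e$ of one tree. If this list has length $K'$, append $K'$ copies of $\emptyset$ and $K'$ copies of $\Pos$. The final length is
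\[
K=3K'=O\big(2^LN^3\ln(4/\zeta)\big)\le N^3(s+2)^{O(1)}.
\]
Both cuts of each level-$\ell$ node occur at least $K_\ell$ times. Both $\emptyset$ and $\Pos$ occur at least $K/3$ times.

For each $(r,\theta)$ independently, let $\tau_{r,1,\theta},\dots,\tau_{r,K,\theta}$ be a uniformly random ordering of the list. The labels are indexed by $(r,j)\in[R]\times[K]$. A point in group $\theta$ has $y_{r,j}=+1$ exactly when $\mathrm{pos}_r\in\tau_{r,j,\theta}$. All labels of $\star$ are $+1$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:margin}
There is a map from points to the unit ball in dimension at most $4GLN$, independent of $\psi$ and $\tau$, under which every label has margin at least $1/\big(2\cdot4^LL(s+3)\sqrt G\big)$.
\end{lemma}

\paragraph{Parameters.} Let $H=(\log_24k)^C$. Choose the constant $C$ so that $K\le HN^3$ and $(2\cdot4^LL(s+3))^2\le H$ whenever $N\le k$. For suitable $c$ and $k_0$, we have $H\le\min\{k,\gamma^{-2}\}$. Take
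\[
G=\Big\lfloor\frac1{H\gamma^2}\Big\rfloor,\qquad R=\min\Big\{G,\Big\lfloor\frac kH\Big\rfloor\Big\},
\]
and let $N$ be the largest power of two with $HRN^3\le k$. For every $\psi$ and $\tau$, the problem then has margin $\gamma$, dimension at most $k/\gamma^2$, and at most $k$ labels. We repeat a label to obtain exactly $k$. Moreover,
\begin{equation}\label{eq:param}
N\sqrt R\le\sqrt k\qquad\text{and}\qquad GN\sqrt R=\Omega\big(H^{-3/2}\gamma^{-2}k^{1/3}\min\{k,\gamma^{-2}\}^{1/6}\big).
\end{equation}

\paragraph{Steep nodes.} Run the learner on $n$ examples and call its output $h=(h_{r,j})$. Let $z_{r,j,\theta}$ be the probability that $h_{r,j}$ equals $+1$ on a fresh point from group $\theta$. In tree $(r,\theta)$, let $\bar z(I)$ be the average of $z_{r,j,\theta}$ over those $j$ for which $\tau_{r,j,\theta}$ equals the cut $I$. The \emph{rise} of a node is
\[
\Delta(e)=\bar z(e^+)-\bar z(e^-)\in[-1,1].
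\]
The rise of a node is the sum of the rises of its children.

Let $e$ be a level-$\ell$ node in fork $f$. With $h$, $\tau$, and the other fork parameters held fixed, $\Delta(e)$ is an affine function of $p_f$, because the probability of each point is. Call $e$ \emph{steep} if this function exceeds $\sigma_\ell$ at $p_f=0$ or at $p_f=1$. If $e$ is not steep, then $\Delta(e)\le\sigma_\ell$. Also, whether $e$ is steep depends on $\psi_f$ only through $h$.

Let $F_\ell$ be the number of steep level-$\ell$ nodes in all $RG$ trees, and define
\[
\phi_\ell=\frac{\E F_\ell}{RG},\qquad u=\frac{10\alpha\eps n\Lambda}{GN\sqrt R}.
\]
Expectations are over $\psi$, $\tau$, the sample, and the learner's coins. Accuracy forces the roots to rise, whereas privacy permits only a few steep nodes.

\begin{claim}\label{cl:root}
The expected rise of the root, averaged over the $RG$ trees, is at least $1/2$.
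\end{claim}

\begin{claim}\label{cl:steep}
For every $\ell\in[L]$, we have $\phi_\ell\le\xi N^2/N_\ell$, where $\xi=\frac1{8L}+4u^2+8u$.
\end{claim}

We first finish the proof using these claims. In each tree, replace the root by its children, and keep replacing any steep node of level less than $L$ by its children. This partitions $\Pos$ into non-steep nodes of level $1$, non-steep children of steep nodes, and steep nodes of level $L$. Summing their rises and averaging gives
\[
\frac12\le2N\sigma_1+\sum_{\ell<L}2B_{\ell+1}\sigma_{\ell+1}\phi_\ell+\phi_L.
\]
We have $2N\sigma_1=1/8$ and $N^2/N_L=1$. Since $a_{\ell+1}\le4a_\ell/3+1$, we also have
\[
2B_{\ell+1}\sigma_{\ell+1}\cdot\frac{N^2}{N_\ell}=\frac{2^{3a_{\ell+1}/2-2a_\ell}}{8}\le\frac{2^{3/2}}8<1.
\]
Hence $1/2\le1/8+L\xi$, so $4u^2+8u\ge1/(4L)$ and $u\ge1/(48L)$. That is,
\begin{equation}\label{eq:final}
n\ln\frac n\zeta\ge\frac{GN\sqrt R}{480\,L\,\alpha\eps}.
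\end{equation}
Together with \eqref{eq:param}, this gives the stated bound. It remains to prove the claims.

\begin{proof}[Proof of Claim~\ref{cl:root}]
Let $\mathrm{err}_{r,j,\theta}$ be the error of $h_{r,j}$ conditioned on group $\theta$. It equals $z_{r,j,\theta}$ if $\tau_{r,j,\theta}=\emptyset$, and $1-z_{r,j,\theta}$ if $\tau_{r,j,\theta}=\Pos$. Each of these cuts occurs at least $K/3$ times, so the root of tree $(r,\theta)$ has rise at least $1-\frac3K\sum_j\mathrm{err}_{r,j,\theta}$. When the learner succeeds, $\frac1G\sum_\theta\mathrm{err}_{r,j,\theta}\le\frac1{10}$ for every $(r,j)$, and the average rise is at least $0.7$. Its expectation is thus at least $0.9\cdot0.7-0.1>1/2$.
\end{proof}

For the second claim, we first show that a node without examples is rarely steep.

\begin{lemma}\label{lem:empty}
For every fixed $\psi$ and every node $e$ of level $\ell\ge1$, the probability that $e$ is steep and no example lies in $e$ is at most $\zeta$.
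\end{lemma}
\begin{proof}
Let $e$ belong to tree $(r,\theta)$, and let $V=\{j:\tau_{r,j,\theta}\in\{e^-,e^+\}\}$. Condition on the unlabeled sample, the learner's coins, the set $V$, and all cuts other than the $\tau_{r,j,\theta}$ with $j\in V$. Suppose that no example lies in $e$. Then $e^-$ and $e^+$ give the same labels to the sample, so the conditioning determines $h$.

The split of $V$ between $e^-$ and $e^+$ is still uniformly random, and both parts have fixed sizes of at least $K_\ell$. Evaluate the numbers $z_{r,j,\theta}$ at $p_f=0$ or at $p_f=1$, where $f$ is the fork of $e$. For the rise to exceed $\sigma_\ell$, either $\bar z(e^+)$ must be $\sigma_\ell/2$ above the average over $V$, or $\bar z(e^-)$ must be $\sigma_\ell/2$ below it. By Lemma~\ref{lem:Hoe}, each of these four events has probability at most $e^{-K_\ell\sigma_\ell^2/2}\le\zeta/4$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:steep}]
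Let $e$ be a level-$\ell$ node in fork $f$ of tree $(r,\theta)$, and let $I_e$ indicate that $e$ is steep. Put $g(t)=\E[I_e\mid\psi_f=t]$. The parameter $\psi_f$ enters this expectation only through the law of the sample points $x_1,\dots,x_n$. Differentiating their likelihood gives
\[
g'(t)=\E\Big[I_e\sum_{i:\,x_i\text{ lies in }f}\big(b_{r,\ell}(x_i)-p_f\big)\ \Big|\ \psi_f=t\Big].
\]
If the last bit of $e$ is $1$, Lemma~\ref{lem:empty} gives $g(-\Lambda)\le\zeta+ne^{-\Lambda}=2\zeta$. Integration by parts then yields
\[
\E I_e=\frac1{2\Lambda}\int_{-\Lambda}^{\Lambda}g(t)\,dt=g(-\Lambda)+\E\big[(\Lambda-\psi_f)g'(\psi_f)\big]\le2\zeta+\E[\omega_e\,g'(\psi_f)],
\]
where $\omega_e=\Lambda-\psi_f$. If the last bit is $0$, then $g(\Lambda)\le2\zeta$, and the same final bound holds with $\omega_e=-\Lambda-\psi_f$.

Let $W_f$ be the sum of $I_e\omega_e$ over the two nodes of $f$. The two weights have opposite signs, so $|W_f|\le2\Lambda$. For a non-dummy point $x$, let $f_r(x)$ be its level-$\ell$ fork in order $r$, and define
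\[
Y(x,h)=\sum_{r=1}^RW_{f_r(x)}\big(b_{r,\ell}(x)-p_{f_r(x)}\big),\qquad Y(\star,h)=0.
\]
For fixed $\psi$ and $\tau$, this is a function of $x$ and $h$ with $|Y|\le2\Lambda R$. Summing over the level-$\ell$ nodes gives
\begin{equation}\label{eq:trace}
\E F_\ell\le2\zeta\cdot RG\,2^\ell N_\ell+\sum_{i=1}^n\E Y(x_i,h).
\end{equation}

We bound the last sum using privacy. Let $h'$ be the learner's output when example $i$ is replaced by an independent copy. Condition on $\psi$, $\tau$, and both data sets. Applying the privacy inequality to the positive part of $Y(x_i,\cdot)$, and in the other direction to its negative part, gives
\begin{equation}\label{eq:dp}
\E Y(x_i,h)\le\E Y(x_i,h')+2\eps\,\E|Y(x_i,h')|+4\delta\Lambda R\cdot\one\{x_i\ne\star\}.
\end{equation}
Given $\psi$ and $\tau$, the point $x_i$ is independent of $h'$. Fix $\psi$, $\tau$, and $h'$, and let $F_\ell'$ count the steep level-$\ell$ nodes for $h'$. Given the group, digits, and lower-level bits of $x_i$, the $R$ terms of $Y(x_i,h')$ are independent and have mean zero. Each has variance at most $\Lambda^2$, and it vanishes unless its fork contains a steep node. Therefore
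\[
\E[Y(x_i,h')\mid x_i\ne\star]=0,\qquad\E[Y(x_i,h')^2\mid x_i\ne\star]\le\frac{\Lambda^2F'_\ell}{GN_\ell}.
\]
Since $F_\ell'$ has the same law as $F_\ell$, averaging \eqref{eq:dp} and using Cauchy--Schwarz gives
\[
\E Y(x_i,h)\le10\alpha\Big(2\eps\Lambda\sqrt{R\phi_\ell/N_\ell}+4\delta\Lambda R\Big).
\]
Substitute this in \eqref{eq:trace} and divide by $RG$ to obtain
\[
\phi_\ell\le2^{\ell+1}N_\ell\zeta+2uN\sqrt{\phi_\ell/N_\ell}+4u\cdot\frac{\delta N\sqrt R}{\eps}.
\]
The first term is at most $1/(16L)$. The second is at most $\phi_\ell/2+2u^2N^2/N_\ell$. The third is at most $4u$, by \eqref{eq:param} and $\delta\le\eps/\sqrt k$. Rearranging and using $N^2/N_\ell\ge1$ proves the claim.
\end{proof}
This proves both claims, and hence the theorem.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:margin}}\label{app}
\begin{proof}
Map $\star$ to a basis vector of its own. For the other points, use two kinds of coordinates:
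\begin{itemize}
\item for each $\theta'\in[G]$, each $\ell\in[L]$, and each dyadic interval $I\subseteq\{0,\dots,B_\ell-1\}$, the value $\one\{\theta=\theta',\,t_\ell\in I\}$;
\item for each $r\in[R]$ and $\ell\in[L]$, the value $b_{r,\ell}/\sqrt R$.
\end{itemize}
Each $B_\ell$ is a power of two and is at most $N=2^s$. So the dimension is at most $1+2GLN+RL\le4GLN$, and every image has squared norm at most $L(s+1)+L$.

Fix a label $(r,j)$ and a group $\theta$. If $\tau_{r,j,\theta}\ne\Pos$, let $(t_1^*,b_1^*,\dots,t_L^*,b_L^*)$ be the first string outside this cut. On group $\theta$ define
\[
\Phi=\sum_{\ell=1}^L4^{-\ell}\big(2\,\mathrm{sgn}(t_\ell^*-t_\ell)+b_\ell^*-b_{r,\ell}\big)-\tfrac12\,4^{-L},
\]
where $\mathrm{sgn}(0)=0$. The sum compares the two strings symbol by symbol, with weights $\frac12,\frac14,\dots,4^{-L}$. The first nonzero comparison outweighs all later ones by at least $4^{-L}$. Hence $\Phi\ge\frac124^{-L}$ if $\mathrm{pos}_r$ is in the cut, and $\Phi\le-\frac124^{-L}$ otherwise. If $\tau_{r,j,\theta}=\Pos$, define instead $\Phi=1-\sum_\ell4^{-\ell}b_{r,\ell}\ge2/3$ on group $\theta$. Finally, set $\Phi(\star)=1$. Thus $y_{r,j}\Phi\ge\frac124^{-L}$ everywhere.

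We now write $\Phi$ as a linear function of the coordinates. The term $-\sum_\ell4^{-\ell}b_{r,\ell}$ is \emph{the same in every group}, so it is given by weights of total squared norm at most $R$. Within a group, the rest of $\Phi$ is a sum over $\ell$ of functions of $t_\ell$, with the constant included in the term $\ell=1$. Each of these functions is bounded by $1$ in absolute value. It is constant on each part of a partition into at most $s+1$ dyadic intervals, namely the leaf $t_\ell^*$ and the siblings along its path to the root. When the cut is $\Pos$, a single interval suffices.

The whole weight vector therefore has squared norm at most $1+R+GL(s+1)\le GL(s+3)$, using $R\le G$. Divide the points by $\sqrt{L(s+3)}$ and the weight vector by $\sqrt{GL(s+3)}$. Both then lie in the unit ball, and the margin is as stated.
\end{proof}

\end{document}
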